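# Sharp Penalties and Global Linear Convergence for ADMM under the PARAFAC2 Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized PARAFAC2 models are fitted by alternating optimization, with the nonconvex evolving factor updated by the alternating direction method of multipliers (ADMM). The main theorem of Chen, Zhao, Reisi Gahrooei and Yue states that, for a large penalty, this ADMM has limit points and all of them are stationary. We correct and strengthen that theorem. The algorithm uses two auxiliary copies with a common penalty, and we show that it can then cycle for every large penalty. We give a sharp penalty condition under which the whole sequence converges from every start, even if the projection is replaced by a single Procrustes sweep. Under an additional explicit condition on the data, the iterates converge to the unique global minimizer, at a linear rate that does not depend on the start. The constant in this data condition is also optimal.

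## 1 Introduction

PARAFAC2 factorizes matrices $X_k$ with different numbers of rows as $X_k\approx U_kS_kV^\top$, where $U_k^\top U_k$ does not depend on $k$ [2]. Roald et al. [3] proposed to regularize $U_k$ by running ADMM with two copies of it, one for the regularizer and one for the constraint. They left convergence open. Chen et al. [1] use this splitting in their method CaRTeD, where the regularizer comes from a dynamic Bayesian network. Their Theorem 2 asserts subsequential convergence of this update to stationary points for every sufficiently large penalty.

**Research Gaps and Our Contributions.** The proof in [1] treats a reformulation with one copy and an exact projection, whereas the algorithm has two copies and projects by alternation. Its conclusion also gives no convergence of the sequence, no rate and no optimality. We prove the following.

- **Convergence (Theorem 1).** Let $a$ and $b$ be the penalties of the regularizer and of the constraint. Let $c$ and $\ell$ be the smoothness constants of the loss and of the regularizer. If $a\ge\ell$ and $b>c+2a$, the whole sequence converges from every start. One Procrustes sweep per iteration is enough, and the penalty $b$ may be a matrix.
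- **Global optimality (Theorem 2).** Under a singular value condition that can be checked in advance, every run converges linearly to the unique global minimizer.
- **Sharpness (Theorem 3).** Neither the bound $b>c+2a$ nor the constant in the singular value condition can be weakened. For $a=b$, the choice made in [1], there is a fixed instance and a fixed open set of starts from which the algorithm cycles for all large penalties. Thus Theorem 2 of [1] is false for the algorithm as specified.

**Literature Review.** Nonconvex ADMM with one copy is well understood [4, 5, 6]. Themelis and Patrinos [6] obtain tight penalty ranges, and whole-sequence convergence for semialgebraic problems. These analyses control the multiplier by the gradient of the last block. With two copies, that gradient controls only the sum of the two multipliers. Alcantara and Takeda [7] treat several smooth terms by a product-space Douglas–Rachford method. They put the nonsmooth term in the consensus position, which gives a different iteration.

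The closest result is by Lin, Yang, Chen and Ma [8]. They allow two copies with a large common penalty, and a nonsmooth Lipschitz regularizer. They require a uniformly prox-regular constraint set, subtransversality and a restricted start. The PARAFAC2 set is a nonconvex cone, so it is not uniformly prox-regular.

With frozen input and scalar penalties, the Procrustes sweep is the fixed-point iteration for Bures–Wasserstein barycenters [9]; see [10, 11] for linear rates in that setting. Lagrangian certificates for quadratic matrix programs are classical [12]. Tang, Khoo, Lai and Lim [13] show that a semidefinite relaxation on the Stiefel manifold is exact when the linear term dominates. Our data condition has the same flavor, but we show that the ADMM iterates themselves produce a certificate. Our merit function is an envelope of the type used in [6], with a correction for the second multiplier. The finite-length argument follows [14].

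| | [1] | [6] | [8] | This paper |
|---|---|---|---|---|
| Proof covers two copies | no | no | yes | yes |
| Covers the PARAFAC2 set | yes | yes | no | yes |
| Sharp penalty bound | no | yes | no | yes |
| Whole sequence converges | no | yes | yes | yes |
| Limit is a global minimizer | no | no | no | under (D) below |

## 2 Problem Formulation

### 2.1 Notation and the PARAFAC2 Constraint

Let $I_k\ge R$ and $\mathbb E=\prod_{k=1}^K\mathbb R^{I_k\times R}$. We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the spectral norm and $\sigma_R$ for the $R$-th largest singular value. For a positive semidefinite operator $\mathsf P$, put $\|U\|_{\mathsf P}^2=\langle U,\mathsf PU\rangle$. The constraint set is the closed cone

$$\mathbb S=\{U:\ U_1^\top U_1=\dots=U_K^\top U_K\}=\{QH:\ Q_k^\top Q_k=I,\ H\in\mathbb R^{R\times R}\},$$

where $(QH)_k=Q_kH$.

### 2.2 The $U_k$ Block

With the other blocks fixed, CaRTeD solves

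$$F^*=\min_{U\in\mathbb S}F(U),\qquad F=f+h,\tag{1}$$

where

$$f=\sum_k\tfrac12\|X_k-U_kS_kV^\top\|^2,\qquad h=\sum_k\tfrac1{2I_k}\Big\|U_kS_k(I-W)-\sum_pM_pU_kS_kA^{(p)}\Big\|^2 .\tag{2}$$

Here $W$ and $A^{(p)}$ are the causal matrices, and $M_p$ shifts rows by $p$. Some formulas in [1] omit the factor $\frac12$ in $f$, which only rescales $X_k$ and $V$.

Put $C_k=S_kV^\top VS_k$ and $G_k=X_kVS_k$. Then

$$\nabla F(U)_k=U_kC_k-G_k+\mathcal E_k(U_k),\qquad 0\preceq\mathcal E_k\preceq\ell_k\,\mathrm{Id},\tag{3}$$

where $\mathcal E_k$ is linear and self-adjoint. One may take

$$\ell_k=\frac{\|S_k\|_2^2}{I_k}\Big(\|I-W\|_2+\sum_p\|A^{(p)}\|_2\Big)^2 .$$

Our first theorem needs less than (3). Define $(\mathsf CU)_k=U_kC_k$ and $(\mathsf LU)_k=\ell_kU_k$.

**Assumption 1.** The functions $f,h$ are convex and real analytic on $\mathbb E$, with $\nabla^2f\preceq\mathsf C$ and $\nabla^2h\preceq\mathsf L$. Their sum is coercive on $\mathbb S$.

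The model (2) satisfies this whenever $\lambda:=\lambda_{\min}(\sum_kC_k)>0$, since $\|QH\|_{\mathsf C}^2\ge\lambda\|H\|^2$.

## 3 Methodology

Choose scalars $a_k>0$ and symmetric $R\times R$ matrices $B_k\succ0$. Put $(\mathsf AU)_k=a_kU_k$, $(\mathsf BU)_k=U_kB_k$ and $\bar B=\sum_kB_k$. With $\iota_{\mathbb S}$ the indicator function of $\mathbb S$, the augmented Lagrangian is

$$\mathcal L=f(U)+h(\tilde U)+\iota_{\mathbb S}(\hat U)+\langle\tilde\Lambda,U-\tilde U\rangle+\tfrac12\|U-\tilde U\|_{\mathsf A}^2+\langle\hat\Lambda,U-\hat U\rangle+\tfrac12\|U-\hat U\|_{\mathsf B}^2 .$$

At iteration $t$, the copy $\hat U$ should minimize over $\mathbb S$ the function

$$\psi_t(Z)=\langle\hat\Lambda^t,U^t-Z\rangle+\tfrac12\|U^t-Z\|_{\mathsf B}^2 .$$

Setting $Y_k^t=U_k^tB_k+\hat\Lambda_k^t$, we have

$$\psi_t(QH)=\text{const}-\sum_k\langle Y_k^t,Q_kH\rangle+\tfrac12\operatorname{tr}(H\bar BH^\top).\tag{4}$$

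**Algorithm 1.** Start from any $U^0,\tilde\Lambda^0,\hat\Lambda^0$ and $\hat U^0=Q^0H^0$. For $t=0,1,\dots$:

1. Take any $Q_t^\circ H_t^\circ\in\mathbb S$ with $\psi_t(Q_t^\circ H_t^\circ)\le\psi_t(\hat U^t)$. Perform one sweep,
$$Q_k^{t+1}\in\arg\max_{Q^\top Q=I}\langle Q,Y_k^t(H_t^\circ)^\top\rangle,\qquad H^{t+1}=\sum_k(Q_k^{t+1})^\top Y_k^t\,\bar B^{-1},$$
and set $\hat U^{t+1}=Q^{t+1}H^{t+1}$.
2. Minimize $\mathcal L$ over $\tilde U$ to obtain $\tilde U^{t+1}$.
3. Minimize $\mathcal L$ over $U$ to obtain $U^{t+1}$.
4. Set $\tilde\Lambda^{t+1}=\tilde\Lambda^t+\mathsf A(U^{t+1}-\tilde U^{t+1})$ and $\hat\Lambda^{t+1}=\hat\Lambda^t+\mathsf B(U^{t+1}-\hat U^{t+1})$.

The choice $(Q_t^\circ,H_t^\circ)=(Q^t,H^t)$ gives a single sweep. Step 1 also covers several sweeps, and the *exact projection*, in which $\hat U^{t+1}$ minimizes $\psi_t$ on $\mathbb S$. The algorithm of [1] is the case $a_k=\rho_k$, $B_k=\rho_kI$, with scaled multipliers $\tilde\mu_k=\tilde\Lambda_k/\rho_k$ and $\hat\mu_k=\hat\Lambda_k/\rho_k$. We instead require

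$$a_k\ge\ell_k,\qquad B_k\succ C_k+2a_kI\qquad\text{for all }k.\tag{P}$$

Theorem 2 also uses a rule for breaking ties. It has no effect when $H_t^\circ$ is invertible.

**Rule (T).** If $H_t^\circ$ is singular, fix unit vectors $x\in\ker(H_t^\circ)^\top$ and $y\in\ker H_t^\circ$, common to all $k$. Among the maximizers in Step 1, choose $Q_k^{t+1}$ to maximize $\langle Qx,Y_k^ty\rangle$.

## 4 Theoretical Analysis

All proofs are in Appendix A.

### 4.1 Convergence of Algorithm 1

Let Assumption 1 and (P) hold, and put $\Gamma=\mathsf B-\mathsf C-2\mathsf A\succ0$. The key quantity is the error of the regularizer's multiplier,

$$\eta^t=\tilde\Lambda^t-\nabla h(U^t).$$

Define

$$\mathcal V(Z,U,\eta)=F(U)+\langle\nabla F(U)+\eta,\,Z-U\rangle+\tfrac12\|Z-U\|_{\mathsf B}^2+\|\eta\|_{\mathsf A^{-1}}^2 .$$

We also write

$$\mathcal V^t=\mathcal V(\hat U^t,U^t,\eta^t),\qquad Z^t=Q^{t+1}H_t^\circ,\qquad \delta_t=\|U^{t+1}-U^t\|+\|\eta^t\|+\|H^{t+1}-H_t^\circ\| .$$

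**Lemma 1 (Descent).** There is $c_0>0$ such that, for $t\ge1$,

$$\mathcal V^{t+1}+c_0\delta_t^2\le\mathcal V(Z^t,U^t,\eta^t)\le\mathcal V^t .$$

Moreover $\eta^{t+1}$, $U^{t+1}-\tilde U^{t+1}$, $U^{t+1}-\hat U^{t+1}$, $Z^t-U^t$ and the increments of both multipliers are $O(\delta_t)$. All constants are independent of $t$ and of the start.

**Lemma 2 (Two-sided bound).** For all $Z,U,\eta$,

$$F(Z)+\tfrac12\|Z-U\|_\Gamma^2+\tfrac12\|\eta\|_{\mathsf A^{-1}}^2\le\mathcal V(Z,U,\eta)\le F(Z)+\|Z-U\|_{\mathsf B}^2+\tfrac32\|\eta\|_{\mathsf A^{-1}}^2 .$$

**Lemma 3 (One sweep).** Suppose a sweep with inputs $Y_k$ and $H$ returns $Q_k$ and $H^+$.

(a) If $H$ is invertible, then $Y_k=Q_kHT_k$ with symmetric $T_k\succeq0$ and $\sum_kT_k=H^{-1}H^+\bar B$.

(b) If every $Y_k$ has rank $R$ and (T) is used, then $\sum_k\sigma_R(Y_k)\le\|\bar B\|_2\,\big(\sigma_R(H)+\|H^+-H\|_2\big)$.

**Theorem 1 (Convergence).** Let Assumption 1 and (P) hold. Every run of Algorithm 1 has the following properties.

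(i) The sequence $(U^t,\tilde U^t,\hat U^t,\tilde\Lambda^t,\hat\Lambda^t)$ has finite length. It converges to $(U^*,U^*,U^*,\nabla h(U^*),-\nabla F(U^*))$ for some $U^*\in\mathbb S$.

(ii) Every limit point of $(Q^t,H^t)$ is a critical point of $(Q,H)\mapsto F(QH)$ under the constraints $Q_k^\top Q_k=I$.

(iii) If the projection is exact, or if $U_1^*$ has rank $R$, then

$$\langle\nabla F(U^*),Z-U^*\rangle+\tfrac12\|Z-U^*\|_{\mathsf B}^2\ge0\qquad\text{for all }Z\in\mathbb S.\tag{5}$$

In particular, the limit is then a stationary point of $\mathcal L$ and of (1).

### 4.2 Global Optimality

Now let $F$ be a quadratic of the form (3) with $\lambda>0$. Put

$$\beta_k=\lambda_{\max}(B_k-C_k),\qquad r=\frac1\lambda\sum_k\|G_k\| .$$

Our data condition is

$$\sigma_R(G_k)>(\beta_k+\ell_k)\,r\qquad\text{for all }k.\tag{D}$$

**Theorem 2 (Global linear convergence).** Assume (P) and (D), and use (T). Then (1) has a unique minimizer $U^*$. There are $\theta\in(0,1)$ and $c_1$, depending only on the data and the penalties, such that every run satisfies, for all $t\ge1$,

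$$0\le F(\hat U^t)-F^*\le\theta^{t-1}(\mathcal V^1-F^*),\qquad\|U^t-U^*\|^2\le c_1\theta^{t}(\mathcal V^1-F^*).$$

The choice $a_k=\ell_k>0$, $B_k=C_k+3\ell_kI$ satisfies (P) and turns (D) into $\sigma_R(G_k)>4\ell_kr$. Two cases illustrate the condition.

- If $h=0$, then $\beta_k$ can be made arbitrarily small. It is then enough that every $G_k$ has rank $R$.
- Suppose $X_k=Q_kH^\natural S_kV^\top$, with $H^\natural$ and all $C_k$ invertible. Then $\sigma_R(G_k)\ge\sigma_R(H^\natural)\lambda_{\min}(C_k)$ and $r\le\|H^\natural\|\sum_k\|C_k\|_2/\lambda$. Neither bound involves $I_k$, while $\ell_k=O(1/I_k)$. So (D) holds for sufficiently long records, and it persists under small noise.

### 4.3 Sharpness

For $c,g>0$ and $\ell\ge0$, consider the instance with $K=2$, $R=I_1=I_2=1$ and

$$f(U)=\tfrac c2(U_1^2+U_2^2)-gU_1,\qquad h(U)=\tfrac\ell2(U_1^2+U_2^2).\tag{6}$$

For $\ell>0$ this is (2), up to a constant, with $S_k=\sqrt\ell$, $V=\sqrt{c/\ell}$, $X_1=g/\sqrt c$, $X_2=0$ and zero causal matrices. Take $a_k=a$, $B_k=b$ and $H^0>0$. In the runs below, a single sweep is an exact projection.

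**Theorem 3 (Sharpness).**

(a) If $b\le c+a(2a+\ell)/(a+2\ell)$, some run on (6) has period two and satisfies $U^t\notin\mathbb S$ for all $t$.

(b) Fix $c,g,\ell$ and let $a=b=\rho$. There are $\rho_0$ and a nonempty open set of starts $(U^0,\tilde\mu^0,\hat\mu^0)$, independent of $\rho$, with the following property. For every $\rho\ge\rho_0$, the run from each of these starts converges to the cycle in (a). None of its limit points is stationary.

(c) Theorem 2 becomes false if the right side of (D) is multiplied by any constant less than one.

For $\ell=0$, part (a) covers every $b\le c+2a$, so the inequality for $B_k$ in (P) is exact. Every $b<c+2a$ is also covered when $\ell>0$ is small. The starts in (b) have nonzero multipliers, which [1] allows.

### 4.4 The One-Copy Formulation

The proof in [1] concerns the method obtained by deleting $\tilde U$ and $\tilde\Lambda$ and using $F$ in place of $f$ in Step 3. Theorems 1 and 2 hold for that method too, with (P) replaced by $B_k\succ C_k+\ell_kI$.

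Indeed, in Lemmas 1 and 2 replace $(f,h,\mathsf C)$ by $(F,0,\mathsf C+\mathsf L)$ and delete all terms containing $\mathsf A$ or $\eta$. The proofs of the two theorems are then unchanged. With scalar penalties and exact projection, this version of Theorem 1 is essentially contained in [6]. Theorem 2 is not.

## 5 Discussion and Conclusion

Increasing a common penalty does not make ADMM converge under the PARAFAC2 constraint. What matters is the ratio of the two penalties, and the critical ratio is two. Above the threshold (P), one sweep per iteration gives convergence from every start. Under (D), the block has a unique minimizer and the iteration finds it at a linear rate. The outer-loop argument in [1] assumes this uniqueness and solvability, and Theorem 2 supplies both for the $U_k$ block.

Our results concern this block only, as does the main theorem of [1]. We do not prove convergence of the outer loop, and we do not treat $a_k<\ell_k$ or nonsmooth regularizers. When the projection is inexact and the limit is rank deficient, we obtain criticality only in the sense of Theorem 1(ii).

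## Appendix A. Proof

### A.1 Proof of Lemma 1

We use two standard inequalities. First, let $\phi$ be convex with $\nabla^2\phi\preceq\mathsf P$, where $\mathsf P\succ0$, and let $v=\nabla\phi(x')-\nabla\phi(x)$. By [15, Theorem 2.1.5], applied in the inner product defined by $\mathsf P$,

$$\phi(x)-\phi(x')+\langle\nabla\phi(x'),x'-x\rangle\ge\tfrac12\|v\|_{\mathsf P^{-1}}^2,\qquad\langle v,x'-x\rangle\ge\|v\|_{\mathsf P^{-1}}^2 .\tag{7}$$

Second, for $\mathsf P,\mathsf P'\succ0$, the identity $\|v\|_{\mathsf P^{-1}}^2=\max_w\,(2\langle v,w\rangle-\|w\|_{\mathsf P}^2)$ gives

$$\|v+v'\|_{(\mathsf P+\mathsf P')^{-1}}^2\le\|v\|_{\mathsf P^{-1}}^2+\|v'\|_{\mathsf P'^{-1}}^2 .\tag{8}$$

We drop the index $t$ and write $+$ for $t+1$. Put $d=U^+-U$ and $\omega=\tilde U^+-U$. Steps 2–4 give

$$\nabla h(\tilde U^+)=\tilde\Lambda-\mathsf A\omega,\qquad\tilde\Lambda^+=\tilde\Lambda+\mathsf A(d-\omega),\qquad\nabla f(U^+)+\tilde\Lambda^++\hat\Lambda^+=0 .\tag{9}$$

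Hence, for $t\ge1$,

$$\hat\Lambda=-\nabla F(U)-\eta,\qquad\mathcal V(Z,U,\eta)=F(U)+\psi_t(Z)+\|\eta\|_{\mathsf A^{-1}}^2 .\tag{10}$$

*The sweep.* By (4), $\psi_t(Z^t)\le\psi_t(\hat U^t)$ and

$$\psi_t(\hat U^+)=\psi_t(Z^t)-\tfrac12\|(H^+-H^\circ)\bar B^{1/2}\|^2 .\tag{11}$$

It remains to bound $\Delta=\mathcal V(\hat U^+,U^+,\eta^+)-\mathcal V(\hat U^+,U,\eta)$.

*The loss.* Let $n=\hat\Lambda^+-\hat\Lambda=\mathsf B(U^+-\hat U^+)$. Expanding the squares gives

$$\psi_{t+1}(\hat U^+)-\psi_t(\hat U^+)=\|n\|_{\mathsf B^{-1}}^2+\langle\hat\Lambda^+,d\rangle-\tfrac12\|d\|_{\mathsf B}^2 .$$

For $\phi\in\{f,h\}$, write $D_\phi=\phi(U)-\phi(U^+)+\langle\nabla\phi(U^+),d\rangle$. By (10),

$$\Delta=-D_f-D_h-\langle\eta^+,d\rangle+\|n\|_{\mathsf B^{-1}}^2-\tfrac12\|d\|_{\mathsf B}^2+\|\eta^+\|_{\mathsf A^{-1}}^2-\|\eta\|_{\mathsf A^{-1}}^2 .$$

Let $v=\nabla f(U^+)-\nabla f(U)$ and $\mathsf D=\mathsf B-2\mathsf A=\mathsf C+\Gamma$. By (9), $n=-v-\mathsf A(d-\omega)$, so (8) gives

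$$\|n\|_{\mathsf B^{-1}}^2\le\|v\|_{\mathsf D^{-1}}^2+\tfrac12\|d-\omega\|_{\mathsf A}^2 .$$

By (7), $D_f\ge\frac12\|v\|_{\mathsf D^{-1}}^2$ and $\|v\|_{\mathsf D^{-1}}^2\le\langle v,d\rangle\le\|d\|_{\mathsf C}^2$. Therefore $\Delta\le-\frac12\|d\|_\Gamma^2+\Xi$, where

$$\Xi=-D_h-\langle\eta^+,d\rangle+\tfrac12\|d-\omega\|_{\mathsf A}^2-\|d\|_{\mathsf A}^2+\|\eta^+\|_{\mathsf A^{-1}}^2-\|\eta\|_{\mathsf A^{-1}}^2 .$$

*The regularizer.* Write $(\cdot,\cdot)$ and $|\cdot|$ for the inner product and norm defined by $\mathsf A$. Put

$$s_1=\mathsf A^{-1}\big(\nabla h(\tilde U^+)-\nabla h(U)\big),\qquad s_2=\mathsf A^{-1}\big(\nabla h(U^+)-\nabla h(U)\big),\qquad\xi=d+\omega .$$

By (9), $\mathsf A^{-1}\eta=\omega+s_1$ and $\mathsf A^{-1}\eta^+=d+s_1-s_2$. Substitution gives

$$\Xi=-D_h+|s_2|^2-(s_2,d)-2(s_1,s_2)-3(s_1,\omega)+(s_1,\xi)-\tfrac12|\xi|^2 .$$

Since $\nabla^2h\preceq\mathsf A$, (7) yields $D_h\ge\frac12|s_2|^2$, $(s_2,d)\ge|s_2|^2$ and $(s_1,\omega)\ge|s_1|^2$. Thus

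$$\Xi\le-\tfrac12|\xi-s_1|^2-\tfrac12|s_2+2s_1|^2-\tfrac12|s_1|^2 .$$

Now $d+\mathsf A^{-1}\eta=(\xi-s_1)+2s_1$, whose squared norm is at most $5(|\xi-s_1|^2+|s_1|^2)$. We conclude that

$$\Delta\le-\tfrac12\|d\|_\Gamma^2-\tfrac1{10}\|d+\mathsf A^{-1}\eta\|_{\mathsf A}^2 .$$

The right side is a negative definite form in $(d,\eta)$. Together with (11), this proves the descent inequality.

Finally, $|\omega|\le|\omega+s_1|=\|\eta\|_{\mathsf A^{-1}}$ because $(s_1,\omega)\ge0$. By (9) and the Lipschitz continuity of the gradients, $\eta^+$ and both multiplier increments are $O(\delta_t)$. By Step 4, so are $U^+-\tilde U^+$ and $U^+-\hat U^+$. The same holds for $Z^t-U=Q^+(H^\circ-H^+)+(\hat U^+-U^+)+d$. ∎

### A.2 Proof of Lemma 2

Since $0\preceq\nabla^2F\preceq\mathsf C+\mathsf A$,

$$F(Z)-\tfrac12\|Z-U\|_{\mathsf C+\mathsf A}^2\le F(U)+\langle\nabla F(U),Z-U\rangle\le F(Z).$$

Combine this with $|\langle\eta,Z-U\rangle|\le\frac12\|\eta\|_{\mathsf A^{-1}}^2+\frac12\|Z-U\|_{\mathsf A}^2$ and $\mathsf A\preceq\mathsf B$. ∎

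### A.3 Proof of Lemma 3

By the singular value decomposition, a matrix $Q$ with orthonormal columns maximizes $\langle Q,M\rangle$ exactly when $M=Q(M^\top M)^{1/2}$. Hence

$$Y_kH^\top=Q_k\Sigma_k,\qquad\Sigma_k=(HY_k^\top Y_kH^\top)^{1/2}.$$

(a) Take $T_k=H^{-1}\Sigma_kH^{-\top}$. Then $Y_k=Q_kHT_k$, and $H^+\bar B=\sum_kQ_k^\top Y_k=H\sum_kT_k$.

(b) Let $s=\sigma_R(H)$. Take unit vectors with $H^\top x=sy$ and $Hy=sx$, using those of (T) if $s=0$. We claim that

$$x^\top Q_k^\top Y_ky\ge\sigma_R(Y_k).$$

If $s>0$, operator monotonicity of the square root gives $\Sigma_k\succeq\sigma_R(Y_k)(HH^\top)^{1/2}$. So $s\,x^\top Q_k^\top Y_ky=x^\top\Sigma_kx\ge s\,\sigma_R(Y_k)$, as claimed.

If $s=0$, let $\mathcal R$ be the range of $H^\top$. The equation $Y_kH^\top=Q_k\Sigma_k$ prescribes $Q_k$ only on the range of $H$, which it maps onto $Y_k\mathcal R$. Thus $Q_kx$ can be any unit vector orthogonal to $Y_k\mathcal R$. Rule (T) therefore attains the value $\operatorname{dist}(Y_ky,Y_k\mathcal R)$. This is at least $\sigma_R(Y_k)$, because $y\perp\mathcal R$.

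Summing the claim over $k$ gives

$$\sum_k\sigma_R(Y_k)\le x^\top H^+\bar By=s\,y^\top\bar By+x^\top(H^+-H)\bar By,$$

which proves (b). ∎

### A.4 Proof of Theorem 1

By Lemmas 1 and 2, $\mathcal V^t$ decreases to a limit $\mathcal V^\infty\ge F^*$, and $\delta_t\to0$. Lemma 2 and coercivity show that $\hat U^t$, $U^t$ and $\eta^t$ are bounded. Hence so are $H^t$, $H_t^\circ$ and $Y^t$.

Consider $\mathcal W(Q,H,U,\eta)=\mathcal V(QH,U,\eta)$. It is real analytic on a product of Stiefel manifolds and Euclidean spaces. We bound its Riemannian gradient at $w^{t+1}=(Q^{t+1},H^{t+1},U^{t+1},\eta^{t+1})$, using (4), (10) and Lemma 1.

- The $U$-component is $(\nabla^2F(U^{t+1})-\mathsf B)(\hat U^{t+1}-U^{t+1})-\eta^{t+1}$.
- The $\eta$-component is $\hat U^{t+1}-U^{t+1}+2\mathsf A^{-1}\eta^{t+1}$.
- The $H$-component is $\sum_k(Q_k^{t+1})^\top(Y_k^t-Y_k^{t+1})$.
- The $Q_k$-component is the tangential part of $-Y_k^{t+1}(H^{t+1})^\top$. The tangential part of $Y_k^t(H_t^\circ)^\top$ vanishes by Step 1.

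By boundedness, all four are $O(\delta_t)$. Thus

$$\|\operatorname{grad}\mathcal W(w^{t+1})\|=O(\delta_t).\tag{12}$$

Łojasiewicz's inequality [16] states that each point $\bar w$ has a neighborhood on which $|\mathcal W-\mathcal W(\bar w)|^\vartheta\le\kappa\|\operatorname{grad}\mathcal W\|$, for some $\vartheta\in[\frac12,1)$ and $\kappa>0$. The limit points of $(w^t)$ form a compact set on which $\mathcal W=\mathcal V^\infty$. Put $e_t=\mathcal V^t-\mathcal V^\infty$. A finite cover and (12) give one exponent $\vartheta$ with $e_t^\vartheta=O(\delta_{t-1})$ for large $t$.

If some $e_t$ vanishes, then $\delta_t=0$ from that point on. Otherwise, concavity of $e\mapsto e^{1-\vartheta}$ gives, for large $t$,

$$c_0\delta_t^2\le e_t-e_{t+1}\le\frac{e_t^\vartheta}{1-\vartheta}\big(e_t^{1-\vartheta}-e_{t+1}^{1-\vartheta}\big).$$

Hence $\delta_t\le\frac12\delta_{t-1}+O(e_t^{1-\vartheta}-e_{t+1}^{1-\vartheta})$, and $\sum_t\delta_t<\infty$. Lemma 1 and (10) now give (i).

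At $QH=U$ and $\eta=0$, the $(Q,H)$-gradient of $\mathcal W$ equals that of $F(QH)$. So (12) gives (ii).

For (iii), let $\psi_*$ be the limit of $\psi_t$. Inequality (5) says that $U^*$ minimizes $\psi_*$ on $\mathbb S$. For exact projections this follows by passing to the limit.

Suppose instead that $U_1^*$ has rank $R$, and take a limit point $(Q^*,H^*)$ of $(Q^t,H^t)$. Then $H^*$ is invertible. Since $H^{t+1}-H_t^\circ\to0$, the pair $(Q^*,H^*)$ is a fixed point of the sweep with inputs $Y_k^*=\lim Y_k^t$. By Lemma 3(a), $Y_k^*=U_k^*T_k$ with $T_k\succeq0$ and $\sum_kT_k=\bar B$. For $Z\in\mathbb S$, the matrix $Z_k^\top Z_k$ does not depend on $k$, so

$$\psi_*(Z)-\psi_*(U^*)=\tfrac12\sum_k\|(Z_k-U_k^*)T_k^{1/2}\|^2\ge0 .$$

Finally, (5) shows that $-\nabla F(U^*)$ is a regular normal to $\mathbb S$ at $U^*$. With (i), this gives stationarity. ∎

### A.5 Proof of Theorem 2

Here the constants in $O(\cdot)$ depend only on the data and the penalties. Fix $t\ge1$ and write $\delta=\delta_t$, $H=H_t^\circ$, $Q=Q^{t+1}$, $Z=QH$ and $Y=Y^t$. Put

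$$\gamma=\min_k\big[\sigma_R(G_k)-(\beta_k+\ell_k)r\big]>0 .$$

The main claim is

$$F(Z)-F^*=O(\delta^2).\tag{13}$$

*Step 1: a bound on $H$.* By (10), Lemma 1 and (3),

$$Y_k=Z_kB_k-\nabla F(Z)_k+O(\delta)=G_k+Z_k(B_k-C_k)-\mathcal E_k(Z_k)+O(\delta).\tag{14}$$

Also $\sum_kQ_k^\top Y_k=H^{t+1}\bar B=H\bar B+O(\delta)$. Hence $\sum_kQ_k^\top\nabla F(Z)_k=O(\delta)$. Taking the inner product with $H$ and using (3) gives

$$\lambda\|H\|^2-\lambda r\|H\|\le\langle\nabla F(Z),Z\rangle=O(\delta)\|H\| .$$

Therefore $\|H\|\le r+O(\delta)$, and $F(Z)-F^*=O(1+\delta^2)$. This proves (13) when $\delta$ exceeds any fixed $\delta_0>0$. From now on $\delta\le\delta_0$, where $\delta_0$ is small and depends only on the data and the penalties.

*Step 2: $H$ is uniformly invertible.* We have $\|Z_k\|=\|H\|$ and $0\preceq B_k-C_k\preceq\beta_kI$. So (14) gives $\sigma_R(Y_k)\ge\gamma-O(\delta)\ge\gamma/2$. Lemma 3(b) then yields $\|H^{-1}\|_2=O(1)$. By Lemma 3(a),

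$$Y_k=Z_kT_k,\qquad T_k\succeq0,\qquad\sum_k(T_k-B_k)=O(\delta).\tag{15}$$

*Step 3: a spectral gap.* Let $T_k'=T_k-B_k+C_k$. Then $T_k'\succeq-\beta_kI$. By (14) and (15),

$$Z_kT_k'=G_k-\mathcal E_k(Z_k)+O(\delta).$$

Apply this to a unit eigenvector of $T_k'$ with eigenvalue $\tau$. We obtain

$$|\tau|\,\|H\|\ge\sigma_R(G_k)-\ell_k\|H\|-O(\delta)\ge\beta_k\|H\|+\gamma-O(\delta)>\beta_k\|H\| .$$

Thus $|\tau|>\beta_k$. Since $\tau\ge-\beta_k$, it follows that $\tau>\beta_k$. Hence $T_k'\succ\beta_kI$.

*Step 4: the certificate.* Define

$$N_k=T_k-B_k-\frac1K\sum_j(T_j-B_j),\qquad\mathcal K(U)=F(U)+\tfrac12\sum_k\operatorname{tr}(U_kN_kU_k^\top).$$

The $N_k$ are symmetric and sum to zero, so $\mathcal K=F$ on $\mathbb S$. We have $C_k+N_k=T_k'+O(\delta)$ and $\mathcal E_k\succeq0$. Thus $\mathcal K$ is strongly convex on all of $\mathbb E$, with modulus $m=\frac12\min_k\beta_k$. By (14) and (15),

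$$\nabla\mathcal K(Z)_k=\nabla F(Z)_k+Y_k-Z_kB_k+O(\delta)=O(\delta).$$

Consequently

$$F(Z)-F^*\le\mathcal K(Z)-\min_{\mathbb E}\mathcal K\le\frac{\|\nabla\mathcal K(Z)\|^2}{2m}=O(\delta^2),$$

which proves (13). Moreover, every minimizer $U'$ of (1) satisfies $\mathcal K(U')\le\mathcal K(Z)$. Strong convexity then gives

$$\|U'-Z\|\le\frac2m\|\nabla\mathcal K(Z)\|=O(\delta).\tag{16}$$

*Step 5: the rate.* By Lemmas 1 and 2 and (13), there is a constant $\kappa>0$ such that, for all $t\ge1$,

$$\mathcal V^{t+1}-F^*\le F(Z^t)-F^*+O(\delta_t^2)\le\kappa(\mathcal V^t-\mathcal V^{t+1}).$$

So $\mathcal V^{t+1}-F^*\le\theta(\mathcal V^t-F^*)$ with $\theta=\kappa/(1+\kappa)$. Lemma 2 gives the bound on $F(\hat U^t)$.

Next, $c_0\delta_t^2\le\theta^{t-1}(\mathcal V^1-F^*)$. Summing a geometric series gives the stated bound on the distance from $U^t$ to its limit. A minimizer of (1) exists by coercivity, and by (16) every minimizer equals this limit. ∎

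### A.6 Proof of Theorem 3

(a) Put $\Pi=a(2a+\ell)/(a+2\ell)$ and $M=c+\Pi$, so that $M\ge b$. Define $w$ and $H$ by

$$bH=(b+2M)w,\qquad g=(b+c+\ell)H-(M-b)w .$$

Since $b+2M>M-b$, the solution has $0<w<H$. Let $H^t=H$, and define the two slices by

$$(U_1,\tilde U_1,\hat U_1,\tilde\Lambda_1,\hat\Lambda_1)^t=\big(H,\ H,\ H,\ \ell H,\ g-(c+\ell)H\big),$$

$$(U_2,\tilde U_2,\hat U_2,\tilde\Lambda_2,\hat\Lambda_2)^t=(-1)^t\big(w,\ (1-2\Pi/a)w,\ H,\ \Pi w,\ -Mw\big).$$

Substitution verifies Step 4 and (9). The first equation of (9) reduces to $\Pi(1+2\ell/a)=2a+\ell$. Hence Steps 2–4 hold. Furthermore,

$$Y_1^t=2bH-(M-b)w>0,\qquad Y_2^t=(-1)^{t+1}(M-b)w .$$

Step 1 therefore returns $Q^{t+1}=(1,(-1)^{t+1})$ and $H^{t+1}=H$. If $M=b$, this is one of two tied choices. Finally $|U_2^t|=w\ne H=|U_1^t|$, so $U^t\notin\mathbb S$.

(b) Let $\epsilon=1/\rho$. Use the state $\zeta=(U,\tilde\mu,\hat\mu)\in\mathbb R^6$, and put $y=U+\hat\mu$. On the open convex cone $\mathcal C=\{y_1>0,\ y_2>0\}$, the iteration is affine:

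$$\hat U_1^+=\hat U_2^+=\frac{y_1+y_2}2,\qquad\tilde U^+=\frac{U+\tilde\mu}{1+\epsilon\ell},\qquad U^+=\frac{\epsilon(g,0)+\tilde U^+-\tilde\mu+\hat U^+-\hat\mu}{2+\epsilon c},$$

followed by the multiplier updates.

Let $D$ reverse the signs in slice 2. The iteration commutes with $D$, because slice 2 has no linear term. Hence the twisted states $z^t=D^t\zeta^t$ follow a fixed affine map as long as they remain in $\mathcal C$. Call its linear part $\mathcal N_\epsilon$; it is continuous at $\epsilon=0$.

For large $\rho$ we have $M/\rho\to2$. So the cycle in (a), taken at an odd time, gives a fixed point $z_\epsilon\in\mathcal C$ of this map. Since $w\sim g/(4\rho)$, we have $z_\epsilon\to0$ as $\epsilon\to0$.

At $\epsilon=0$, the new state does not depend on $\tilde\mu$, and the twisted map is

$$U_1\mapsto U_1+\tfrac14(y_2-y_1),\qquad U_2\mapsto-U_2+\tfrac14(y_2-y_1),\qquad y_1\mapsto U_1,\qquad y_2\mapsto-U_2 .$$

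The characteristic polynomial of $\mathcal N_0$ is therefore $\nu^4(\nu^2-\frac12)$. An eigenvector for $\nu=1/\sqrt2$ has $y_2=(\sqrt2-1)^2y_1$, so we may choose one, $e_0$, in $\mathcal C$.

Exchanging the two slices conjugates $\mathcal N_\epsilon$ to $-\mathcal N_\epsilon$. For small $\epsilon$, the spectrum thus consists of simple real eigenvalues $\pm\nu_\epsilon$, with $\nu_\epsilon\to1/\sqrt2$, and of eigenvalues of modulus below $\frac14$. Choose eigenvectors $e_\epsilon\to e_0$ for $\nu_\epsilon$. The spectral projections for $\pm\nu_\epsilon$ are continuous in $\epsilon$, and the remaining part of $\mathcal N_\epsilon^t$ is bounded by Cauchy's formula on $|\nu|=\frac12$. This gives $\kappa\ge1$ with

$$\|\mathcal N_\epsilon^t\|_2\le\kappa\nu_\epsilon^t\qquad\text{for all }t\text{ and all small }\epsilon .$$

Choose $\varrho>0$ so that the open ball of radius $\varrho$ about $e_0$ lies in $\mathcal C$. Take any start with $\|\zeta^0-e_0\|<\varrho/(4\kappa)$. For all small $\epsilon$, uniformly in the start and in $t$,

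$$\big\|\nu_\epsilon^{-t}\mathcal N_\epsilon^t(\zeta^0-z_\epsilon)-e_0\big\|\le\kappa\|\zeta^0-z_\epsilon-e_\epsilon\|+\|e_\epsilon-e_0\|<\varrho .$$

So $z_\epsilon+\mathcal N_\epsilon^t(\zeta^0-z_\epsilon)$ is a sum of two points of $\mathcal C$, and lies in $\mathcal C$. By induction it equals $z^t$, and it tends to $z_\epsilon$. The run therefore converges to the cycle. On the cycle $|U_2-\hat U_2|=H-w>0$, whereas stationarity in the multiplier requires $U=\hat U$.

(c) Take $R=I_k=1$, $h=0$, $C_k=G_k=1$, $B_k=1+\beta$ and $0<2a_k<\beta$. Then (P) holds, $r=1$, and (D) reads $\beta<1$. The minimizer of (1) is $(1,\dots,1)$.

For any $\beta>1$, choose $K$ so large that $H=(K-2)/K$ satisfies $\beta H>1$. Set

$$U=\tilde U=\hat U=H\,(-1,1,\dots,1),\qquad\tilde\Lambda=0,\qquad\hat\Lambda_k=1-U_k .$$

Then $Y_k=1+\beta U_k$ has the sign of $U_k$, and $\sum_k|Y_k|=K-2+K\beta H=K(1+\beta)H$. This is a fixed point of Algorithm 1 that is not optimal. Since $\beta$ can be arbitrarily close to one, (c) follows. ∎
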